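# A SHORT PROOF OF KELLEY'S THEOREM ON THE BERNOULLI TWO-ARMED BANDIT

Claude

*Autonomous unpublished manuscript*

Consider a Bernoulli two-armed bandit which is to be played $N>2$ times, and whose pair of success probabilities is known to be either $(a,b)$ or $(c,d)$. Kelley determined the values of $a,b,c,d$ for which the myopic strategy is optimal under every prior on these two points. A short, self-contained proof of his theorem is given. Necessity comes from comparing two explicit strategies over three trials. Sufficiency, including the Bernoulli case of Feldman's theorem, comes from a brief form of a known induction.

*Key words and phrases.* Two-armed bandit, two-point prior, myopic strategy, unnormalized posterior.

**1. Introduction.** Two experiments $\mathscr E_1$ and $\mathscr E_2$ yield Bernoulli observations with unknown means $\rho$ and $\lambda$. They are to share $N$ trials, assigned one at a time, so as to make the expected number of successes as large as possible. The myopic strategy always takes the experiment with the larger current expected yield. When $(\rho,\lambda)$ is known to be $(a,b)$ or $(c,d)$, Feldman [4] proved this strategy optimal if $(c,d)=(b,a)$. For $N>2$, Kelley [5] found all the cases in which it is optimal for every prior on the two points (Theorem 4.3 below). Kelley first shows that each horizon has a unique optimal threshold. He then writes out the two-trial advantage as a piecewise linear function of the prior, locates the posteriors among its four break points, and evaluates the three-trial advantage in six cases. Feldman's theorem is quoted.

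The proof of necessity given here needs none of the thresholds, break points or cases. At the prior which makes the experiments equally attractive, myopic play may begin with either one. Equating the losses of the two beginnings gives

$$|c-a|=|b-d|\qquad\text{and}\qquad |a+c-1|=|b+d-1|,$$

from which Kelley's conditions can be read off. The idea of testing two and three trials at this prior is Kelley's, as is the first equation. This note contributes the direct comparison, which replaces his case analysis by the second equation.

Sufficiency is proved in full, but its ideas are not new. Counting mistakes and the recursion (3.1) go back to Feldman [4]; for the recursion see also Berry [1], Fabius and van Zwet [3], and Kelley [5]. Monotonicity is proved with unnormalized weights by Chen, Lin and Zhang [2], who credit the method to Rodman [6]. Here such weights are used from the start. No division by a probability occurs, so parameters equal to 0 or 1 need no separate treatment in the proof of Theorem 4.3.

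**2. The two-point model.** Write $\bar x=1-x$, $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$. Let $0\le a,b,c,d\le1$, and let $(\rho,\lambda)$ equal $(a,b)$ with probability $\bar\xi$ and $(c,d)$ with probability $\xi$. Given $(\rho,\lambda)$, the observations are independent. The myopic strategy uses $\mathscr E_1$ if $E(\rho)\ge E(\lambda)$ under the current distribution, and $\mathscr E_2$ otherwise. As in [5], it is called *optimal* if its choice is an optimal one for every $\xi\in[0,1]$ and every number $n\le N$ of remaining trials.

If one experiment is at least as good as the other at both points, the myopic strategy departs from it only when $\rho=\lambda$ with current probability one, and is therefore optimal. Otherwise the two points can be labelled so that

$$b>a\quad\text{and}\quad c>d. \tag{2.1}$$

Assume (2.1). Using $\mathscr E_1$ is then a mistake at $(a,b)$, and using $\mathscr E_2$ is a mistake at $(c,d)$. If an $n$-trial strategy makes on average $m$ and $m'$ mistakes at these two points, its expected number of successes is

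$$n(\bar\xi b+\xi c)-(um+vm'),\qquad\text{where } u=\bar\xi(b-a),\quad v=\xi(c-d).$$

Call $um+vm'$ its *loss*. Since $E(\rho)-E(\lambda)=v-u$, the myopic strategy uses $\mathscr E_1$ exactly when $v\ge u$. Multiplying $u$ and $v$ by a common positive factor changes no decision, so all weights $u,v\ge0$ will be allowed.

Let $R_n(u,v)$ be the least loss in $n$ trials. Let $F_n(u,v)$ and $G_n(u,v)$ be the least losses among strategies beginning with $\mathscr E_1$ and with $\mathscr E_2$, respectively. Randomization cannot help, so each of these is a minimum of finitely many linear functions. Each is therefore continuous and homogeneous of degree one.

An outcome multiplies each weight by the probability of that outcome at the corresponding point. Accordingly, put

$$Af(u,v)=f(au,cv)+f(\bar au,\bar cv),\qquad Bf(u,v)=f(bu,dv)+f(\bar bu,\bar dv).$$

The operators $A$ and $B$ are linear, they commute, and they fix the functions $u$ and $v$. The continuations after a success and after a failure can be chosen separately, so with $R_0=0$,

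$$F_n=u+AR_{n-1},\qquad G_n=v+BR_{n-1},\qquad R_n=\min\{F_n,G_n\}. \tag{2.2}$$

The advantage of beginning with $\mathscr E_1$ is $D_n=G_n-F_n$. Thus the myopic strategy is optimal if and only if, for $n=1,\dots,N$,

$$D_n\ge0\ \text{ where } v\ge u,\qquad D_n\le0\ \text{ where } v<u. \tag{2.3}$$

**3. Structure of the optimal strategies.** Condition (2.3) can be tested at a single pair of weights.

THEOREM 3.1. *Assume* (2.1). *Each $D_n$ is nonincreasing in $u$ and nondecreasing in $v$. The myopic strategy is optimal if and only if $D_n(1,1)=0$ for $n=1,\dots,N$.*

PROOF. Since $R_n=G_n-D_n^+=F_n+D_n^-$, formula (2.2) gives

$$F_{n+1}=u+v+ABR_{n-1}-A(D_n^+),\qquad G_{n+1}=u+v+BAR_{n-1}+B(D_n^-).$$

On subtracting,

$$D_{n+1}=A(D_n^+)+B(D_n^-). \tag{3.1}$$

The function $D_1=v-u$ has the stated monotonicity, and every operation in (3.1) preserves it.

If $D_n(1,1)=0$, then $D_n(u,u)=0$ for all $u$ by homogeneity, and monotonicity gives (2.3). Conversely, (2.3) forces $D_n(1,1)=0$ by continuity. □

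**4. When the myopic strategy is optimal.** Sufficiency is now a matter of symmetry.

THEOREM 4.1. *Assume* (2.1). *If $a+b=c+d=1$ or $(c,d)=(b,a)$, then the myopic strategy is optimal.*

PROOF. In the first case $A=B$, so $D_n=v-u$ by (2.2). In the second case, interchanging the two experiments throughout a strategy interchanges $m$ and $m'$, so $F_n(1,1)=G_n(1,1)$. In both cases Theorem 3.1 applies. □

The converse uses only the continuity step of Section 3.

THEOREM 4.2. *Assume* (2.1) *and $N>2$. If the myopic strategy is optimal, then $a+b=c+d=1$ or $(c,d)=(b,a)$.*

PROOF. Optimality gives $D_2(1,1)=D_3(1,1)=0$. Since $R_1=\min\{u,v\}$, one has $AR_1(1,1)=1-|c-a|$ and $BR_1(1,1)=1-|b-d|$. Hence

$$D_2(1,1)=|c-a|-|b-d|. \tag{4.1}$$

The numbers $c-a$ and $b-d$ thus have the same absolute value, and by (2.1) their sum is positive. So

$$c-a=b-d=\delta>0. \tag{4.2}$$

Now start three trials from the weights $(1,1)$, beginning with either experiment and continuing myopically. Both strategies are optimal, so their losses are equal. A myopic trial at weights $(u,v)$ contributes $\min\{u,v\}$ to the loss. Both strategies lose $1$ at the first trial and $1-\delta$ at the second, so they must lose equally at the third.

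By (4.2), the second trial repeats the first experiment after a success and changes it after a failure. Put $s=a+c-1$ and $t=b+d-1$, so that $c\bar c=a\bar a-\delta s$ and $b\bar b=d\bar d-\delta t$. The weights before the third trial, and their minima, are as follows.

| First two outcomes | Beginning with $\mathscr E_1$ | Minimum | Beginning with $\mathscr E_2$ | Minimum |
|---|---|---|---|---|
| 1, 1 | $(a^2,c^2)$ | $a^2$ | $(b^2,d^2)$ | $d^2$ |
| 1, 0 | $(a\bar a,c\bar c)$ | $a\bar a-\delta s^+$ | $(b\bar b,d\bar d)$ | $d\bar d-\delta t^+$ |
| 0, 1 | $(\bar ab,\bar cd)$ | $\bar cd$ | $(a\bar b,c\bar d)$ | $a\bar b$ |
| 0, 0 | $(\bar a\bar b,\bar c\bar d)$ | $\min\{\bar a\bar b,\bar c\bar d\}$ | $(\bar a\bar b,\bar c\bar d)$ | $\min\{\bar a\bar b,\bar c\bar d\}$ |

Equate the sums of the two columns of minima. The last row cancels, leaving

$$a+d-cd-\delta s^+=a+d-ab-\delta t^+.$$

By (4.2), $ab-cd=\delta(a-d)=\delta(s-t)/2$. Therefore $2s^+-s=2t^+-t$, that is,

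$$|s|=|t|.$$

If $s=t$, then (4.2) gives $a=d$ and $b=c$. If $s=-t$, then $a+b+c+d=2$, and (4.2) gives $a+b=c+d=1$. □

Together these results give Kelley's theorem.

THEOREM 4.3 (Kelley). *Let $N>2$, and let $(\rho,\lambda)$ be confined to two points $(a,b)$ and $(c,d)$ of the closed unit square. The myopic strategy is optimal, in the sense of Section 2, exactly when at least one of the following holds:*

(i) $a\le b$ *and* $c\le d$;

(ii) $a\ge b$ *and* $c\ge d$;

(iii) $a+b=c+d=1$;

(iv) $(c,d)=(b,a)$.

PROOF. Cases (i) and (ii) were settled at the start of Section 2. If neither holds, label the points so that (2.1) holds; this does not affect (iii) or (iv). Now apply Theorems 4.1 and 4.2. □

**5. Two remarks.** Neither remark is needed for Theorem 4.3. Both assume (2.1).

*Thresholds.* Kelley's other principal result [5, Theorem 3.1] says that $D_n$, as a function of $\xi$, is continuous and strictly increasing, with a unique zero in $(0,1)$. This also follows quickly. By (3.1), $D_n(u,0)=-u$ and $D_n(0,v)=v$, so only strictness remains to be shown.

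Let $\xi<\xi'$ have weights $(u,v)$ and $(u',v')$, so that $u'<u$ and $v'>v$. If $f$ is homogeneous and is monotone as in Theorem 3.1, then $f(u',v')\ge f(\kappa u,\kappa v)=\kappa f(u,v)$ for all $\kappa$ near 1. So $f$ can take equal values at the two pairs only if it vanishes at both.

Suppose $D_{n+1}$ takes equal values there. Then so does each monotone summand in (3.1), and both summands vanish there. Some outcome of $\mathscr E_1$ multiplies the weights by factors $(p,q)$ with $p\le q$ and $q>0$, whence $A(D_n^+)\ge qD_n^+$. Likewise $B(D_n^-)\le p'D_n^-$ for some $p'>0$. Thus $D_n$ vanishes at both pairs. By descent so does $D_1=v-u$, which is impossible.

*A single horizon.* The myopic strategy is optimal in the sense of Section 2 as soon as it is optimal for exactly $N$ trials under every prior. Under that assumption its choice must be optimal at any weights it can reach. If it can reach all ratios $v/u$ slightly above 1 with $n$ trials left, then $D_n(1,1)\ge0$. If it can reach all those slightly below 1, then $D_n(1,1)\le0$.

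If $c<1$, some outcome of $\mathscr E_1$ has factors $p\ge q>0$. Any pair with $v>u>0$ is then reached in $k$ myopic trials from $(u/p^k,v/q^k)$. Similarly, if $b<1$, any pair with $u>v>0$ can be reached at any stage. Theorem 3.1 now settles the case $b,c<1$.

If $c=1>b$, the second of these observations gives $D_2(1,1)\le0$, so $b\ne d$ by (4.1). Some outcome of $\mathscr E_2$ then multiplies $v/u$ by a finite factor greater than 1, and ratios slightly above 1 are reached from ratios below 1. The case $b=1>c$ is symmetric.

Finally, if $b=c=1$, the myopic strategy keeps its first experiment until it fails and then changes for good. For positive weights its loss is $u(1+a+\dots+a^{N-1})$ if $v\ge u$, and $v(1+d+\dots+d^{N-1})$ if $v<u$. With $N>2$, continuity of $R_N$ forces $a=d$, which is (iv).
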